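# An elementary proof of strong duality in nonconvex quadratic problems with separable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex quadratic problems with separable quadratic constraints, each an inequality or an equality. Zazo and Zazo showed that such a problem has the $\mathcal S$-property, and hence no duality gap, if Slater's condition holds and a change of variables makes the constraints diagonal and the matrix of the objective a $Z$-matrix. We give a short proof from first principles. The multipliers are chosen one at a time, each as an infimum of ratios, and the choice is justified by the Cauchy–Schwarz inequality in the plane. No separation theorem, duality theorem or semidefinite relaxation is used.

**Keywords:** nonconvex quadratic optimization · strong duality · $\mathcal S$-property · $Z$-matrix

## 1 Introduction

A quadratically constrained quadratic problem (QCQP) has the $\mathcal S$-property when every lower bound on its value can be certified by Lagrange multipliers. For one strictly feasible inequality constraint, this is Yakubovich's $\mathcal S$-lemma, surveyed in [8]. With more constraints the property can fail. The main result of Zazo and Zazo [10, Theorem 4] establishes it for any number of constraints on disjoint blocks of variables, under a sign condition on the objective. That theorem is the subject of this paper.

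The proof in [10] starts from a theorem of the alternative for linear matrix inequalities, derived from semidefinite duality. It then replaces a matrix solution by one of rank one. Finally it returns from homogeneous to affine coordinates, which takes one argument at infinity for inequalities and another for equalities.

Similar sign conditions were used by Zhang [11] and by Kim and Kojima [6] to prove that convex relaxations are exact. Jeyakumar, Lee and Li [4, Theorem 5.2] obtained a theorem of the alternative for quadratic inequalities given by $Z$-matrices. More recently, Chancelier and De Lara [2] studied the convexity that appears when the squares of the coordinates are taken as variables, and applied it to the $\mathcal S$-procedure with diagonal constraints.

The closest work, and the most direct argument we know, is that of Ruiz Galán [9, Section 3]. He averages points by their coordinatewise root mean square and applies a Gordan-type theorem, which he deduces from the Mazur–Orlicz theorem. Slater's condition then shows that the multiplier of the objective is nonzero. His results are stated for inequalities. The same averaging, followed by a separation theorem or by convex duality, can also handle diagonal equalities. These routes are short, but they leave the existence of the multipliers to a general theorem of convex analysis.

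Our contribution is a proof that needs no such theorem. We keep only the two-point case of the averaging and replace the rest by a comparison of two ratios. The objective has coefficient one throughout, so there is no degenerate multiplier to exclude. No points at infinity occur, no minimizer has to exist, and one formula gives the multipliers of both kinds of constraints.

The individual devices are not new. Lemma 1 below is contained in the proof of [9, Lemma 3.1], and the same inequality underlies [6, 10, 11]. Choosing a number between two families of ratios is the one-dimensional step in the proof of the Hahn–Banach theorem, which goes back to Helly [3]. Induction on the number of functions is familiar from proofs of minimax theorems [7] and of Farkas' lemma [1]. What we observe is that, for separable diagonal constraints, this one step can be repeated directly on the original problem and gives the whole theorem.

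Section 2 sets up the problem. Section 3.1 contains the complete proof, and Section 3.2 adapts it to constraints that cannot be diagonalized. The appendices hold supplementary arguments that the main proof does not use.

### 1.1 Notation

We mostly follow [10]. We write $\mathcal N=\{1,\dots,N\}$, and $A^\dagger$ for the Moore–Penrose inverse of $A$. The matrix $\overline E=\operatorname{diag}[0,\dots,0,1]$ has order $p+1$. A *$Z$-matrix* is a real symmetric matrix with no positive entry off the diagonal. A quadratic form $y^THy$ is a *$Z$-form* if $H$ is a $Z$-matrix, and a *diagonal form* if $H$ is diagonal. Adding any real multiple of a diagonal form to a $Z$-form gives a $Z$-form.

## 2 Problem formulation

Split $\mathbf x\in\mathbb R^p$ into blocks $x_i\in\mathbb R^{n_i}$, $i\in\mathcal N$, and consider

$$
\begin{aligned}
\inf_{\mathbf x}\quad & f(\mathbf x)=\mathbf x^TA_0\mathbf x+2b_0^T\mathbf x+c_0\\
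\text{s.t.}\quad & g_i(x_i)=x_i^T\widetilde A_ix_i+2\widetilde b_i^Tx_i+c_i\ \unlhd_i\ 0\qquad\forall i\in\mathcal N .
\end{aligned}
\tag{QP}
$$

The matrices are symmetric and may be indefinite. Each symbol $\unlhd_i$ is either $\le$ or $=$. Problems QPI and QPE of [10] are the cases with only inequalities and only equalities. Let $\overline A_0$ and $\overline A_i$ be the symmetric matrices of order $p+1$ that represent $f$ and $g_i$ as quadratic forms in $(\mathbf x^T,1)^T$.

**Assumption 1 (Slater's condition).** Every $g_i$ takes a negative value. If the $i$th constraint is an equality, then $g_i$ also takes a positive value.

Under this assumption each constraint can be satisfied in its own block; for an equality, this follows from the intermediate value theorem. The blocks are disjoint, so (QP) is feasible.

### 2.1 Dual formulation

Put $\Gamma_i=\mathbb R_+$ for an inequality and $\Gamma_i=\mathbb R$ for an equality, and let $\Gamma=\Gamma_1\times\dots\times\Gamma_N$. The dual problem is to maximize

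$$
q(\boldsymbol\lambda)=\inf_{\mathbf x\in\mathbb R^p}\Big(f(\mathbf x)+\sum_{i\in\mathcal N}\lambda_ig_i(x_i)\Big)
$$

over $\boldsymbol\lambda\in\Gamma$.

**Definition 1 ($\mathcal S$-property [5, 10]).** Problem (QP) has the $\mathcal S$-property if, for every $\alpha\in\mathbb R$, the following two statements are equivalent:

$$
f(\mathbf x)\ge\alpha\quad\text{for every feasible }\mathbf x;\tag{1a}
$$

$$
\exists\,\boldsymbol\lambda\in\Gamma:\quad f(\mathbf x)+\sum_{i\in\mathcal N}\lambda_ig_i(x_i)\ge\alpha\quad\text{for every }\mathbf x\in\mathbb R^p.\tag{1b}
$$

Statement (1b) always implies (1a), since $\lambda_ig_i\le0$ at feasible points.

The $\mathcal S$-property gives strong duality. If the value of (QP) is finite, taking it as $\alpha$ shows that the dual problem has the same value and attains it. If the value is $-\infty$, then $q=-\infty$ on $\Gamma$.

## 3 Analysis of the $\mathcal S$-property

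We first fix coordinates in which the constraints are diagonal. We then record an averaging inequality and use it to move the constraints into the objective one by one.

Throughout, $P$ is a real invertible matrix of order $p+1$ with last row $(0,\dots,0,1)$, that is, an affine change of variables. As in [10], set

$$
F_0=P^T(\overline A_0-\alpha\overline E)P,\qquad F_i=P^T\overline A_iP\quad(i\in\mathcal N).
$$

Since $P^T\overline EP=\overline E$, the off-diagonal entries of $F_0$ do not depend on $\alpha$.

Let $D$ be diagonal with entries $\pm1$. Replacing $D$ by $-D$ changes none of the matrices $DF_0D,\dots,DF_ND$, so we always take its last entry to be $1$. The substitution

$$
\begin{pmatrix}\mathbf x\\1\end{pmatrix}=PDy,\qquad y\in\mathcal Y=\{y\in\mathbb R^{p+1}\mid y_{p+1}=1\},\tag{2}
$$

is then a bijection between $\mathcal Y$ and $\mathbb R^p$. Regarding $f$ and $g_i$ as functions on $\mathcal Y$, we have

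$$
f(y)-\alpha=y^TDF_0Dy,\qquad g_i(y)=y^TDF_iDy .
$$

### 3.1 Diagonalizable constraints

Suppose that $\widetilde b_i\in\operatorname{range}[\widetilde A_i]$ for all $i$. Write $\widetilde A_i=Q_i\Delta_iQ_i^T$ with $Q_i$ orthogonal and $\Delta_i$ diagonal, and put $p_i=-\widetilde A_i^\dagger\widetilde b_i$. Then

$$
g_i(Q_is_i+p_i)=s_i^T\Delta_is_i+g_i(p_i),
$$

so there is a $P$ that makes $F_1,\dots,F_N$ diagonal. Up to a scaling of the columns, this is the choice made in [10] (see Appendix B). We allow any $P$ with this property.

**Lemma 1.** *Let $u,v\in\mathcal Y$ and $\theta\in[0,1]$, and define $w\in\mathcal Y$ by $w_j=\sqrt{\theta u_j^2+(1-\theta)v_j^2}$. Every $Z$-form $h$ satisfies*

$$
h(w)\le\theta h(u)+(1-\theta)h(v),
$$

*with equality if $h$ is diagonal.*

*Proof.* The Cauchy–Schwarz inequality gives $w_jw_k\ge\theta u_ju_k+(1-\theta)v_jv_k$, with equality for $j=k$. Multiply by the $(j,k)$ entry of the matrix of $h$, which is nonpositive for $j\ne k$, and sum over $j$ and $k$. ∎

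The following is [10, Theorem 4], with mixed constraints allowed.

**Theorem 1.** *Let (QP) satisfy Assumption 1, with $\widetilde b_i\in\operatorname{range}[\widetilde A_i]$ for all $i\in\mathcal N$, and let $P$ make $F_1,\dots,F_N$ diagonal. If $DF_0D$ is a $Z$-matrix for some diagonal $D$ with entries $\pm1$, then (QP) has the $\mathcal S$-property.*

*Proof.* Assume (1a). In the coordinates (2), $f-\alpha$ is a $Z$-form and every $g_i$ is a diagonal form. For $i=0,\dots,N$, let

$$
C_i=\{y\in\mathcal Y\mid g_k(y)\unlhd_k0\ \text{ for all }k>i\}.
$$

We choose $\lambda_1\in\Gamma_1,\dots,\lambda_N\in\Gamma_N$ in turn so that

$$
f-\alpha+\sum_{k\le i}\lambda_kg_k\ge0\quad\text{on }C_i.\tag{3}
$$

For $i=0$ this is (1a), and for $i=N$ it is (1b).

Suppose that (3) holds for $i-1$. Then $h=f-\alpha+\sum_{k<i}\lambda_kg_k$ is a $Z$-form that is nonnegative on $C_{i-1}$. We claim that

$$
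-\frac{h(u)}{g_i(u)}\le-\frac{h(v)}{g_i(v)}\qquad\text{whenever }u,v\in C_i\text{ and }g_i(u)>0>g_i(v).\tag{4}
$$

Choose $\theta\in(0,1)$ with $\theta g_i(u)+(1-\theta)g_i(v)=0$, and take $w$ from Lemma 1. The equality case of the lemma gives $g_i(w)=0$ and $g_k(w)\unlhd_k0$ for $k>i$. Hence $w\in C_{i-1}$, and

$$
0\le h(w)\le\theta h(u)+(1-\theta)h(v).
$$

Dividing by $\theta g_i(u)=-(1-\theta)g_i(v)>0$ proves (4).

Now set

$$
\lambda_i=\inf\Big\{-\frac{h(v)}{g_i(v)}\ \Big|\ v\in C_i,\ g_i(v)<0\Big\}.\tag{5}
$$

Changing only the block $x_i$ of a feasible point keeps it in $C_i$. So, by Assumption 1, the set in (5) is nonempty. If the $i$th constraint is an inequality, every $v$ in (5) lies in $C_{i-1}$, and all the ratios are nonnegative. If it is an equality, the same change of block gives a point $u\in C_i$ with $g_i(u)>0$, and (4) bounds the ratios from below. In both cases $\lambda_i\in\Gamma_i$.

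Finally, $h+\lambda_ig_i\ge0$ at every point of $C_i$. Where $g_i<0$, this follows from (5). Where $g_i>0$, it follows by taking the infimum over $v$ in (4). Where $g_i=0$, the point lies in $C_{i-1}$, so $h\ge0$. This proves (3) for $i$. ∎

### 3.2 Constraints with remaining linear terms

If $\widetilde b_i\notin\operatorname{range}[\widetilde A_i]$, some coordinates enter $g_i$ linearly after the squares are completed. The same proof applies if those coordinates are averaged arithmetically. For $M\subseteq\{1,\dots,p\}$, write $y_M=(y_j)_{j\in M}$, and let $y_{M^c}$ collect the other coordinates, including $y_{p+1}$.

**Theorem 2.** *Let (QP) satisfy Assumption 1. Suppose that, in the coordinates (2) and for some $M$:*

1. *each $g_i$ is a diagonal form in $y_{M^c}$ plus a linear function of $y_M$;*
2. *$f$ is a $Z$-form in $y_{M^c}$ plus a convex function of $y_M$.*

*Then (QP) has the $\mathcal S$-property.*

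The proof is in Appendix A.

**Remark 1.** Theorem 2 corresponds to the secondary result [10, Theorem 6]. That result states its decoupling hypothesis for $A_0$, while its proof applies it to $F_0$. Theorem 2 covers the conditions on $F_0$ used in that proof, and does not require $A_0\succeq0$.

## Appendix A. Proof of Theorem 2

Given $u,v\in\mathcal Y$ and $\theta\in[0,1]$, define $w\in\mathcal Y$ by

$$
w_j=\sqrt{\theta u_j^2+(1-\theta)v_j^2}\quad(j\notin M),\qquad w_j=\theta u_j+(1-\theta)v_j\quad(j\in M).
$$

Apply Lemma 1 to the terms in $y_{M^c}$, and linearity or convexity to the terms in $y_M$. This gives

$$
g_k(w)=\theta g_k(u)+(1-\theta)g_k(v)\quad(k\in\mathcal N),\qquad f(w)\le\theta f(u)+(1-\theta)f(v).
$$

Consequently $h(w)\le\theta h(u)+(1-\theta)h(v)$ for every $h=f-\alpha+\sum_{k<i}\lambda_kg_k$ with real $\lambda_k$. The proof of Theorem 1 uses diagonal forms and $Z$-forms only through these relations, so it goes through with this $w$. ∎

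## Appendix B. Invertibility of $P$ (Section 3)

In [10], the diagonal blocks of $P$ are written as $Q_i\Delta_i^{\dagger/2}$. The matrix $P$ is stated there to be invertible, and $P^{-1}$ is used in the proof. When $\widetilde A_i$ is not positive definite, $\Delta_i^{\dagger/2}$ must therefore be read as a real invertible diagonal scaling. Theorem 1 covers every such scaling.

A singular $P$ cannot be allowed, as the following example shows. Take three blocks $x_i=(s_i,t_i)$, with indices modulo $3$, and let

$$
g_i=s_i^2-1,\qquad f=\sum_{i=1}^3\big(t_i^2+2t_i(s_i-s_{i+1})\big).
$$

Assumption 1 and the range condition hold. The singular blocks $\operatorname{diag}[1,0]$ set $t=0$ and give $F_0=-\alpha\overline E$, which is a $Z$-matrix.

The minimum of $f$ over $t$ is $-\sum_i(s_i-s_{i+1})^2$. This function is concave and is at least $-8$ at the vertices of $[-1,1]^3$, so (1a) holds with $\alpha=-8$. Now take the three cyclic shifts of $s=\sqrt{3/2}\,(1,-1,0)$, each with its minimizing $t$. At these points $f=-9$, and each $g_i$ has average zero over them. Hence $f+\sum_i\lambda_ig_i$ has average $-9$ for every $\boldsymbol\lambda$, and (1b) fails.
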